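# Adaptive Moment Matching Is Nearly Minimax for Convex Models of Distribution Shift on Finite Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributionally robust optimization (DRO) needs an uncertainty set that contains the test distribution without being overly pessimistic. We ask whether matching moments of the training data can achieve this as well as unrestricted use of the data. We prove that it nearly can, for every compact convex model of the training and test distributions on finite domains and every compact class of losses, with randomized predictors allowed. The moments are frequencies of events, chosen adaptively in $R$ rounds. With $n^{1+1/R}$ observations per round, up to factors polynomial in $R$ and polylogarithmic in $n$ and the training domain size, the uncertainty set covers the truth with high probability. Its minimax regret is at most $O(\log n)$ times that of the best learner with $n$ observations, whatever frequencies are reported. For such worst-case reports the exponent $1+1/R$ is optimal, already under pure covariate shift. Hence, on domains of size at most $n^2$, order $\log n/\log\log n$ rounds are necessary and sufficient for polylogarithmic overhead. Without convexity, no number of rounds suffices. The results are statistical and do not give an efficient way to choose the events.

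## 1 Introduction

A predictor is often used on a distribution other than the one it was trained on. The features may be distributed differently (covariate shift), and so may the labels given the features (concept shift). DRO optimizes against a set of candidate test distributions. A small set can miss the truth, while a large one gives an uninformative guarantee.

Tian et al. [n.d.] address this conflict with their method ATDU. They resample the training data, match each resample to the feature means of the unlabelled test data, and minimize a quantile of the weighted losses. Their analysis does not compare the resulting pessimism with the amount that is unavoidable. This suggests a question about the whole approach: *can an uncertainty set built by matching moments be as informative as the data themselves, and if so, how must the moments be chosen?*

Theorems of this kind are known for one linear functional over a convex model [Donoho, 1994, Juditsky and Nemirovski, 2009], and for signal sets and norms with special geometry [Juditsky and Nemirovski, 2020]. Learning compares the risks of all predictors in a class, and a model of shift need not have special geometry.

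We answer the question for all compact convex models on finite domains. The answer depends on how often the moments can be chosen again in the light of earlier ones. Write $M_n$ for the minimax test regret from $n$ labelled training observations. The contributions are as follows.

1. **Moment matching is nearly minimax.** For all integers $R,m\ge1$, using $R$ rounds with about $n^{1+1/R+1/m}$ observations each gives a valid uncertainty set whose minimax regret is at most $16(m+1)M_n$. Here "about" hides $R^2$ and a polylogarithmic factor. A parallel statement controls the pessimism of the worst-case risks of all predictors at once (Theorem 4.2).

2. **The trade-off between rounds and data is sharp.** When frequencies are only guaranteed to be within sampling tolerance, the exponent $1+1/R$ cannot be lowered. In particular, fixing all moments in advance can square the sample size (Theorem 4.3).

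3. **Convexity cannot be dropped.** There is a nonconvex model that is learnable from a constant number of observations, but for which such moment matching needs a number proportional to the domain size (Proposition 4.5).

## 2 Related Work

### 2.1 Distributionally Robust Optimization

Moment uncertainty sets are standard in DRO [Delage and Ye, 2010]. Van Parys et al. [2021] prove that relative entropy balls are optimal in a large-deviation sense, and Sutter et al. [2021] combine such balls with moment information about a shifted distribution. Our comparison is instead with the finite-sample minimax regret of the given model. Frogner et al. [2019] constrain the adversary using unlabelled data. We use the minimax regret objective, studied under shift by Agarwal and Zhang [2022].

### 2.2 Domain Adaptation and Minimax Estimation

Minimax rates under covariate shift are known for particular smoothness and kernel classes [Kpotufe and Martinet, 2018, Ma et al., 2023]. Segovia-Martín et al. [2023] use moment uncertainty sets under covariate shift. Estimation by matching event frequencies goes back at least to Yatracos [1985].

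The closest work is the optimal recovery theory of Donoho [1994] and the polyhedral estimate of Juditsky and Nemirovski [2020]. The latter fixes a family of linear statistics and returns a parameter compatible with them. In our terminology it uses one round.

### 2.3 Statistical Queries and Information Bounds

Our frequencies are statistical queries [Kearns, 1998] with a variance-sensitive tolerance [Feldman et al., 2017, Feldman, 2017]. We allow many queries and charge for them through a union bound in the tolerance. Our lower bound adapts the idea of masked parity [Kasiviswanathan et al., 2011] and is related to pointer-chasing separations in local privacy [Joseph et al., 2019].

The upper bound uses the information bottleneck objective [Tishby et al., 1999] and information bounds on selection bias [Russo and Zou, 2016, Xu and Raginsky, 2017]. Decomposing a measure at small information cost also appears in Eldan [2020]. The new step is to compress successive rounds at slowly changing prices, which forces the retained information to decay geometrically.

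### 2.4 Comparison of Guarantees

Table 1: Minimax guarantees for procedures based on linear statistics.

| Result | Model | Task | Rounds | Overhead |
|---|---|---|---|---|
| Donoho [1994], Juditsky and Nemirovski [2009] | convex | one linear functional | 1 | constant in risk |
| Juditsky and Nemirovski [2020] | spectratope | norm with spectratopic dual ball | 1 | logarithmic in risk |
| Theorem 4.2 | compact convex, finite domain | regret for any compact loss class | $R$ | logarithmic in risk, about $n^{1/R}$ in data |

## 3 Method

**Settings.** A labelled training observation takes values in a finite set $\mathcal Z$ of size $d\ge2$. A test observation takes values in a finite set $\mathcal Z'$, whose size enters none of our bounds. A parameter $\theta=(P_\theta,Q_\theta)$ consists of a training distribution on $\mathcal Z$ and a test distribution on $\mathcal Z'$. The model $\Theta$ is a known, nonempty, compact convex set of such pairs.

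For example, let the two feature marginals be the empirical distributions of a training pool and of the unlabelled test data. Restrict the training conditional law of the label to any closed convex class. Let the test conditional law differ from it by at most a given average $f$-divergence. This model is convex, allows both kinds of shift, and has $d$ equal to the training pool size times the number of labels.

We identify a predictor $f$ with its loss vector $l_f\in\mathbb R^{\mathcal Z'}$. The class $\mathcal F$ of loss vectors is nonempty and compact. It is also convex, because we allow randomization. Define
$$L(f,\theta)=\mathbb E_{Q_\theta}l_f,\qquad \operatorname{Reg}(f,\theta)=L(f,\theta)-\min_{f'\in\mathcal F}L(f',\theta).$$
Our benchmarks allow arbitrary procedures based on $n$ independent observations from $P_\theta$:
$$M_n=\inf_{\hat f}\sup_{\theta\in\Theta}\mathbb E\operatorname{Reg}(\hat f,\theta),\qquad 
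E_n=\inf_{\hat L}\sup_{\theta\in\Theta}\mathbb E\sup_{f\in\mathcal F}|\hat L(f)-L(f,\theta)|.$$
The corresponding measures of pessimism for a compact set $U\subseteq\Theta$ are
$$\operatorname{rad}(U)=\min_{f}\max_{\theta\in U}\operatorname{Reg}(f,\theta),\qquad 
\operatorname{wid}(U)=\max_{\theta,\theta'\in U}\max_f|L(f,\theta)-L(f,\theta')|.$$
Both are zero when $U$ is empty.

**Moment constraints.** Fix a number of rounds $R$, a sample size $N$ per round, and $\delta\in(0,1)$. For an event $B\subseteq\mathcal Z$, put
$$h_B(P,\nu)=\big(\sqrt{P(B)}-\sqrt{\nu(B)}\big)^2 .$$
A *batch* is a collection of weights $\pi(B)\ge0$ with $\sum_B\pi(B)\le1$. A *report* is a distribution $\nu$ on $\mathcal Z$, such as the empirical distribution of a sample. Together they define
$$C(\pi,\nu)=\Big\{P:\ h_B(P,\nu)\le\frac1N\log\frac{2R}{\delta\pi(B)}\ \text{ whenever }\pi(B)>0\Big\}.\tag{1}$$
Each constraint confines one frequency $P(B)$ to an interval, so this set is a polytope. A *strategy* chooses each batch as a function of the earlier reports.

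**Algorithm 1**

> **Input:** $\Theta$, $\mathcal F$, $R$, $N$, $\delta$ and a strategy. Set $U_0=\Theta$.
>
> **for** $k=1$ to $R$ **do**
>
> 1. Choose a batch $\pi_k$ and receive a report $\nu_k$.
> 2. Set $U_k=\{\theta\in U_{k-1}:P_\theta\in C(\pi_k,\nu_k)\}$.
>
> **return** $U_R$ and $\hat f\in\arg\min_f\max_{\theta\in U_R}\operatorname{Reg}(f,\theta)$, with $\hat f$ arbitrary if $U_R$ is empty.

## 4 Theory

### 4.1 Coverage and Pessimism

**Proposition 4.1.** Suppose each report is the empirical distribution of $N$ fresh independent observations from $P_\theta$, where $\theta\in\Theta$. For every strategy, $\Pr(\theta\in U_R)\ge1-\delta$.

Thus no strategy is over-optimistic. The main theorem shows that some strategy is also never much more pessimistic than necessary.

**Theorem 4.2.** There is a universal constant $C$ such that the following holds in the setting of Section 3. Let $n,R,m\ge1$ be integers, put $\lambda=\log(2dNR/\delta)$, and suppose
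$$N\ge C R^2\lambda^4\,n^{1+1/R+1/m}.\tag{2}$$

(i) There is a strategy such that, for every sequence of reports,
$$\operatorname{rad}(U_R)\le16(m+1)M_n .$$

(ii) There is a strategy such that, for every sequence of reports,
$$\operatorname{wid}(U_R)\le16(m+1)E_n .$$

In both cases $\pi_k$ depends on the past only through $U_{k-1}$.

**Remark 4.1.** With empirical reports, part (i) gives $\operatorname{Reg}(\hat f,\theta)\le16(m+1)M_n$ with probability at least $1-\delta$. With the same probability, part (ii) gives
$$0\le\max_{\theta'\in U_R}L(f,\theta')-L(f,\theta)\le16(m+1)E_n\quad\text{for all }f\in\mathcal F.$$
Taking $m$ of order $\log n$ gives the exponent $1+1/R$ with a logarithmic factor in the risk. Taking $R=m=\lceil2/\gamma\rceil$ gives the exponent $1+\gamma$ with a constant number of rounds and a constant factor.

**Remark 4.2.** The quantifier over all reports is essential. Exact empirical frequencies can encode the whole sample, so a procedure could otherwise run an unrestricted learner in disguise. In Theorem 4.2 an adversary may choose the reported values. The bound on pessimism therefore also applies to rounded or resampled frequencies and to dependent observations. Only coverage uses a sampling assumption.

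The proof has three steps. If no strategy succeeds, there is a randomized adversary whose errors are small on each fixed event. We then compress its reports, keeping only information that pays for itself in predictive likelihood. The retained information falls by a factor of about $n^{1/R}$ per round, until no further description of $\theta$ is worth its cost. Finally, convexity lets us apply an unrestricted learner repeatedly to posterior means. This shows that the remaining uncertainty causes little regret, which is a contradiction.

### 4.2 Analysis of the Number of Rounds

**Theorem 4.3.** There is a universal constant $C$ with the following property. Let $R\ge1$, $A\ge1$, $\delta\le1/4$ and $n\ge C(AR)^2(R+6)^R$. There is a problem as in Section 3, with $d\le n^2$, such that if
$$N\le\frac{n^{1+1/R}}{C(AR)^4},$$
then every $R$-round strategy has a sequence of reports for which $\operatorname{rad}(U_R)>A\,M_n$.

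The problem is binary classification with an additional predictor that always abstains at a fixed cost. Both feature marginals are known, the conditional label law is unrestricted, and there is no concept shift. The reports in the proof are within tolerance of two distributions that have no good predictor in common. The obstruction therefore applies to any procedure that sees only these reports.

**Corollary 4.4.** Fix $\delta\le1/4$ and consider all problems in Section 3 with $d\le n^2$. Order $\log n/\log\log n$ rounds are necessary and sufficient to guarantee $\operatorname{rad}(U_R)\le\operatorname{polylog}(n)M_n$ for all reports with $N\le n\operatorname{polylog}(n)$.

### 4.3 The Role of Convexity

**Proposition 4.5.** Let $D\ge16$ be an integer and $\delta\le1/4$. There is a finite nonconvex model, with a compact convex loss class and $d=2D$, for which $M_n\le(3/4)^n$ for all $n$. Yet for every $R$, every $N\le D/2$ and every strategy, some sequence of reports gives $\operatorname{rad}(U_R)>1/10$.

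## 5 Conclusion

For convex models on finite domains, moment constraints can give an uncertainty set that is both valid and nearly as informative as the raw data. When the moments are known only to sampling tolerance, $R$ rounds require about $n^{1+1/R}$ observations in the worst case, and this many suffice. Our strategy depends on the model and comes from an existence argument. We make no optimality claim for ATDU or any other fixed choice of features. Efficient strategies and the best logarithmic factors remain open.

## References

A. Agarwal and T. Zhang. Minimax regret optimization for robust machine learning under distribution shift. *COLT*, 2022.

E. Delage and Y. Ye. Distributionally robust optimization under moment uncertainty with application to data-driven problems. *Operations Research*, 58(3), 2010.

D. L. Donoho. Statistical estimation and optimal recovery. *Annals of Statistics*, 22(1), 1994.

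R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. *Probability Theory and Related Fields*, 176, 2020.

V. Feldman. A general characterization of the statistical query complexity. *COLT*, 2017.

V. Feldman, E. Grigorescu, L. Reyzin, S. Vempala, and Y. Xiao. Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64(2), 2017.

C. Frogner, S. Claici, E. Chien, and J. Solomon. Incorporating unlabeled data into distributionally robust learning. arXiv:1912.07729, 2019.

M. Joseph, J. Mao, S. Neel, and A. Roth. The role of interactivity in local differential privacy. *FOCS*, 2019.

A. Juditsky and A. Nemirovski. Nonparametric estimation by convex programming. *Annals of Statistics*, 37(5A), 2009.

A. Juditsky and A. Nemirovski. On polyhedral estimation of signals via indirect observations. *Electronic Journal of Statistics*, 14(1), 2020.

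S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3), 2011.

M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45(6), 1998.

S. Kpotufe and G. Martinet. Marginal singularity, and the benefits of labels in covariate-shift. arXiv:1803.01833, 2018.

C. Ma, R. Pathak, and M. J. Wainwright. Optimally tackling covariate shift in RKHS-based nonparametric regression. *Annals of Statistics*, 51(2), 2023.

D. Russo and J. Zou. Controlling bias in adaptive data analysis using information theory. *AISTATS*, 2016.

J. I. Segovia-Martín, S. Mazuelas, and A. Liu. Double-weighting for covariate shift adaptation. *ICML*, 2023.

T. Sutter, A. Krause, and D. Kuhn. Robust generalization despite distribution shift via minimum discriminating information. *NeurIPS*, 2021.

P. Tian, H. Sha, J. Wu, Y. He, and P. Cui. Towards better generalization on test data with distributional uncertainty. Manuscript, n.d.

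N. Tishby, F. C. Pereira, and W. Bialek. The information bottleneck method. *Allerton Conference*, 1999.

B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn. From data to decisions: Distributionally robust optimization is optimal. *Management Science*, 67(6), 2021.

A. Xu and M. Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*, 2017.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 13(2), 1985.

# Supplementary Material

Section A proves the coverage and upper bounds. Section B proves the lower bounds.

## A Proof of Proposition 4.1 and Theorem 4.2

All random variables in this section take finitely many values. We write $I$ for mutual information, $\mathrm{KL}$ for relative entropy, and $\langle\mu,\varphi\rangle=\sum_z\mu(z)\varphi(z)$.

Let $\Delta^\circ$ be the set of distributions on $\mathcal Z$ whose entries are all at least $1/(Nd)$. Log-ratios of its members are bounded by $\lambda$ in absolute value, and $\lambda\ge1$. For a distribution $P$, define
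$$P^\circ(z)=(1-1/N)P(z)+1/(Nd).$$
Then $P^\circ\in\Delta^\circ$.

We use the following consequence of the Donsker–Varadhan inequality. Suppose the variables $X_b$ are functions of $\omega$ and $\mathbb E[e^{X_b}\mid G]\le e^T$ for every fixed index $b$. Then every random index $B$ satisfies
$$\mathbb E X_B\le I(\omega;B\mid G)+T.\tag{3}$$

### A.1 Proof of Proposition 4.1

The binary relative entropy between $x$ and $p$ is at least $(\sqrt x-\sqrt p)^2$. Chernoff's bound therefore gives $\Pr(Nh_B(P_\theta,\nu_k)>u)\le2e^{-u}$, conditionally on earlier rounds. The constraint for $B$ in round $k$ fails with conditional probability at most $\delta\pi_k(B)/R$. Sum over $B$ and $k$. □

### A.2 Construction of a Randomized Adversary

In case (i), set $K=16(m+1)M_n$. Call a finitely supported prior *hard* if
$$\Pr\big(\operatorname{Reg}(f,\theta)>K/4\big)\ge\tfrac12\quad\text{for every }f\in\mathcal F.$$
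In case (ii), set $K=16(m+1)E_n$ and $\|\theta-\theta'\|=\max_f|L(f,\theta)-L(f,\theta')|$. Call such a prior *hard* if
$$\Pr\big(\|a-\theta\|>K/2\big)\ge\tfrac12\quad\text{for every }a\in\Theta.$$
In both cases, finite mixtures of hard priors are hard.

Call a compact convex set $U\subseteq\Theta$ *$0$-winning* if $\operatorname{rad}(U)\le K$ in case (i), or $\operatorname{wid}(U)\le K$ in case (ii). Call it *$r$-winning* if there is a batch $\pi$ such that $\{\theta\in U:P_\theta\in C(\pi,\nu)\}$ is $(r-1)$-winning for every $\nu$. Theorem 4.2 follows once we show that $\Theta$ is $R$-winning.

Put $\Phi(\theta)=-\min_fL(f,\theta)$.

**Lemma A.1.** If $U$ is not $0$-winning, it supports a hard prior.

*Proof.* In case (ii), take the uniform prior on two points at distance greater than $K$.

In case (i), define for a finitely supported prior $w$
$$\operatorname{gap}(w)=\min_f\mathbb E_w\operatorname{Reg}(f,\theta)=\mathbb E_w\Phi(\theta)-\Phi(\mathbb E_w\theta).$$
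Since $\mathcal F$ is compact and convex, the minimax theorem gives $\operatorname{rad}(U)=\sup_w\operatorname{gap}(w)<\infty$, the supremum being over such priors on $U$.

Suppose no prior on $U$ is hard. Applying this to uniform two-point priors shows that any two points of $U$ share a predictor of regret at most $K/4$. Every two-point prior therefore has gap at most $K/4$.

For a general $w$, some predictor has regret at most $K/4$ on an event of probability $p>1/2$. Split $w$ along this event. Its gap is the weighted sum of the two conditional gaps, plus the gap of the two-point prior on the conditional means. These means lie in $U$. Hence
$$\operatorname{gap}(w)\le pK/4+(1-p)\operatorname{rad}(U)+K/4\le K/2+\operatorname{rad}(U)/2.$$
Taking the supremum gives $\operatorname{rad}(U)\le K$, a contradiction. □

**Lemma A.2.** For every probability distribution $\rho$ on events, there is a batch $\pi$ such that, for all distributions $P,\nu$ with $P\in C(\pi,\nu)$,
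$$\sum_B\rho(B)\exp\big(Nh_B(P^\circ,\nu^\circ)/4\big)\le\tfrac12e^{22\lambda}.$$

*Proof.* Write $r_B=\sqrt{Nh_B}$, defined also for nonnegative vectors. Let $\mathcal Q$ be the set of vectors in $[0,1]^{\mathcal Z}$ whose entries are multiples of $1/(Nd)$. Then $|\mathcal Q|^2\le e^{2d\lambda}$.

Fix $u\in\{1,\dots,N\}$. Consider those sets
$$\{B:r_B(P',\nu')>\sqrt{u+3\lambda}+2\},\qquad P',\nu'\in\mathcal Q,$$
that have $\rho$-measure at least $e^{-u}$. Draw $\lfloor3d\lambda e^u\rfloor$ events independently from $\rho$. Each such set is missed with probability less than $e^{-2d\lambda}$. So some list $\mathcal L_u$ of at most $3d\lambda e^u$ events meets all of them. Define the batch
$$\pi(B)=\sum_{u=1}^N\frac{1\{B\in\mathcal L_u\}}{3Nd\lambda e^u}.$$

Let $P\in C(\pi,\nu)$. For $B\in\mathcal L_u$, (1) gives
$$r_B(P,\nu)^2\le u+\lambda+\log(3\lambda)\le u+3\lambda.$$
Round $P,\nu$ down to $P',\nu'\in\mathcal Q$. Rounding changes the mass of each event by at most $1/N$, so it changes $r_B$ by at most $2$. The same holds for smoothing.

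The set displayed above for this pair $(P',\nu')$ thus misses $\mathcal L_u$, and so has measure less than $e^{-u}$. It follows that
$$\rho\{B:r_B(P^\circ,\nu^\circ)>\sqrt{u+3\lambda}+6\}\le e^{-u}.$$
Put $X=r_B(P^\circ,\nu^\circ)^2/2-3\lambda-36$. Then $\rho(X>u)\le e^{-u}$ for all integers $u\ge1$; for $u>N$ this holds because $r_B^2\le N$. Therefore
$$\mathbb E_\rho e^{X/2}\le e^{1/2}\sum_{u\ge0}e^{-u/2}\le5.$$
The sum in the lemma is at most $5e^{3\lambda/2+18}\le\frac12e^{22\lambda}$. □

**Lemma A.3.** If $U$ is not $r$-winning, there is a finite probability space with a random $\theta\in U$, a filtration $\mathcal H_0\subseteq\dots\subseteq\mathcal H_r$ with $\mathcal H_0$ trivial, and $\mathcal H_k$-measurable reports $\nu_k$, such that:

(a) $\mathbb E[\exp(Nh_B(P_\theta^\circ,\nu_k^\circ)/4)\mid\mathcal H_{k-1}]\le e^{22\lambda}$ for every $B$ and $1\le k\le r$;

(b) every conditional law of $\theta$ given $\mathcal H_r$ is hard.

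*Proof.* We use induction on $r$. The case $r=0$ is Lemma A.1.

For $r\ge1$, consider all processes that satisfy the requirements except possibly (a) at $k=1$. Associate with each one the vector
$$v_B=\mathbb E\exp\big(Nh_B(P_\theta^\circ,\nu_1^\circ)/4\big).$$
These vectors form a convex set $\mathcal V$, since two processes can be mixed with the mixing variable included in $\mathcal H_1$.

Given a distribution $\rho$ on events, take the batch of Lemma A.2. Some report $\nu$ leaves a set that is not $(r-1)$-winning. Take the process for that set given by induction, and prefix it with the constant report $\nu$. This gives $v\in\mathcal V$ with $\sum_B\rho(B)v_B\le\frac12e^{22\lambda}$.

If $\mathcal V$ were disjoint from the open convex set $\{v:v_B<e^{22\lambda}\text{ for all }B\}$, separation would give a distribution $\rho$ with $\sum_B\rho(B)v_B\ge e^{22\lambda}$ throughout $\mathcal V$. We have just excluded this. □

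From now on, suppose for contradiction that $\Theta$ is not $R$-winning. Let $\omega$ be the outcome of the process in Lemma A.3. Set $\mu_k=\nu_k^\circ$ for $k\le R$, and $\mu_{R+1}=P_\theta^\circ$. We have
$$h_B(\mu_k,\mu_{k+1})\le2h_B(P_\theta^\circ,\mu_k)+2h_B(P_\theta^\circ,\mu_{k+1}).$$
Convexity of the exponential and (a) give
$$\mathbb E\big[\exp(Nh_B(\mu_k,\mu_{k+1})/16)\mid\mathcal H_{k-1}\big]\le e^{22\lambda},\qquad1\le k\le R.\tag{4}$$

### A.3 Transfer of Likelihood Between Reports

The next lemma says that a likelihood gain on one report is also a gain on a nearby report, up to an information cost.

**Lemma A.4.** Let $\mu,\mu'$ be distributions determined by $\omega$, and suppose
$$\mathbb E[\exp(Nh_B(\mu,\mu')/16)\mid G]\le e^{22\lambda}\quad\text{for every }B.$$
Let $g,g'\in\Delta^\circ$ be random, with $\mathbb E[\mu'\mid g,g']=g'$. For $0<\varepsilon\le1$,
$$\mathbb E\Big\langle\mu,\log\frac{g'}g\Big\rangle\ge(1-\varepsilon)\,\mathbb E\,\mathrm{KL}(g'\|g)-\frac{240\lambda^2}{\varepsilon N}\big(I(\omega;g,g'\mid G)+22\lambda\big).$$

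*Proof.* Put $\varphi=\log(g'/g)$, so that $|\varphi|\le\lambda$. The hypothesis on $g'$ gives $\mathbb E\langle\mu',\varphi\rangle=\mathbb E\,\mathrm{KL}(g'\|g)$.

For all real $x$ we have $x^2\le(2+x_+)(e^{-x}-1+x)$. For $x\le0$ this is Taylor's inequality. For $x\ge0$ the difference of the two sides is $(2+x)e^{-x}-2+x$, which vanishes at zero and is nondecreasing. Since $\langle g',e^{-\varphi}\rangle=1$, we obtain
$$\mathbb E\langle\mu',\varphi^2\rangle=\mathbb E\langle g',\varphi^2\rangle\le3\lambda\,\mathbb E\,\mathrm{KL}(g'\|g).\tag{5}$$

The events $B_u^\pm=\{\pm\varphi>u\}$ are functions of $(g,g')$. By (3), for each fixed $u$ and sign,
$$\mathbb E h_{B_u^\pm}(\mu,\mu')\le\beta:=\frac{16}{N}\big(I(\omega;g,g'\mid G)+22\lambda\big).$$
For every event $B$ and every $x>0$,
$$|\mu(B)-\mu'(B)|\le2\sqrt{\mu'(B)h_B}+h_B\le x\mu'(B)+(1+1/x)h_B.$$
Use this for $B_u^\pm$ with $x=a(u+u_0)$, where $a=\varepsilon/(3\lambda)$ and $u_0=\lambda/N$. Integrating over $u\in[0,\lambda]$ and summing over the signs gives
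$$\mathbb E|\langle\mu-\mu',\varphi\rangle|\le a\,\mathbb E\Big\langle\mu',\frac{\varphi^2}2+u_0|\varphi|\Big\rangle+2\beta\Big(\lambda+\frac{\log(1+N)}a\Big).$$
Here $u_0|\varphi|\le(\varphi^2+u_0^2)/2$, $\log(1+N)\le\lambda$, $a\le1$ and $au_0^2/2\le\beta\lambda/a$. The right side is therefore at most $a\,\mathbb E\langle\mu',\varphi^2\rangle+5\beta\lambda/a$. Apply (5). □

### A.4 Compression of the Reports

**Lemma A.5.** Let $s>0$ satisfy $q:=15360R^2\lambda^2s/N\le1$. There are a random variable $G$, conditionally independent of $\omega$ given $\mathcal H_R$, and a function $g=g(G)\in\Delta^\circ$ with the following property. Every random $g'\in\Delta^\circ$ with $\mathbb E[P_\theta^\circ\mid G,g']=g'$ satisfies
$$\mathbb E\,\mathrm{KL}(g'\|g)\le\frac2sI(\omega;g'\mid G)+2q^R\lambda+\frac{92q\lambda}s.\tag{6}$$

*Proof.* Put $\varepsilon=1/(8R)$ and $s_k=(1-4\varepsilon)^{k-1}s$. Note that $240\lambda^2s/(\varepsilon N)=\varepsilon q$.

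*Construction.* Let $g_0$ be uniform. We construct $g_1,\dots,g_R$ in turn and write $G_k=(g_0,\dots,g_k)$. At stage $k$, consider all finitely valued $\tilde g\in\Delta^\circ$ jointly distributed with $(G_{k-1},\mu_k)$, and the objective
$$V_k(\tilde g)=s_k\,\mathbb E\Big\langle\mu_k,\log\frac{\tilde g}{g_{k-1}}\Big\rangle-I(\mu_k;\tilde g\mid G_{k-1}).$$
It is bounded above, and $V_k(g_{k-1})=0$.

Replacing $\tilde g$ by $\mathbb E[\mu_k\mid G_{k-1},\tilde g]$ does not decrease $V_k$. Indeed, the first term does not decrease by Gibbs' inequality, and the information does not increase by data processing. We can therefore choose $g_k$ with
$$V_k(g_k)\ge\max\{0,\ \sup V_k-\varepsilon q\lambda\},\qquad\mathbb E[\mu_k\mid G_k]=g_k.$$

Generate $g_k$ from its conditional law given $(G_{k-1},\mu_k)$, using fresh randomness. Then $G_k$ is conditionally independent of $\omega$ given $\mathcal H_k$. In particular, (4) holds with $G_{k-1}$ in place of $\mathcal H_{k-1}$. Since $V_k(g_k)\ge0$,
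$$J_k:=I(\omega;g_k\mid G_{k-1})=I(\mu_k;g_k\mid G_{k-1})\le s_k\,\mathbb E\,\mathrm{KL}(g_k\|g_{k-1}).\tag{7}$$

*Further refinements.* Fix $1\le k\le R$. Let $g'\in\Delta^\circ$ satisfy $\mathbb E[\mu_{k+1}\mid G_k,g']=g'$, and put $J'=I(\omega;g'\mid G_k)$. By the chain rule,
$$I(\mu_k;g'\mid G_{k-1})\le I(\omega;g_k,g'\mid G_{k-1})=J_k+J'.$$
The variable $g'$ is a competitor at stage $k$, so $V_k(g')\le V_k(g_k)+\varepsilon q\lambda$. Hence
$$s_k\,\mathbb E\Big\langle\mu_k,\log\frac{g'}{g_k}\Big\rangle\le J'+\varepsilon q\lambda.$$
Apply Lemma A.4 with $\mu=\mu_k$, $\mu'=\mu_{k+1}$, $g=g_k$ and $G=G_{k-1}$. Using $s_k\le s$ and $q\le1$, we get
$$(1-\varepsilon)s_k\,\mathbb E\,\mathrm{KL}(g'\|g_k)\le(1+\varepsilon)J'+\varepsilon q(J_k+23\lambda).\tag{8}$$

*Geometric decay.* For $k<R$, take $g'=g_{k+1}$, so that $J'=J_{k+1}$. By (7), the left side of (8) is at least
$$\frac{1-\varepsilon}{1-4\varepsilon}J_{k+1}\ge(1+3\varepsilon)J_{k+1}.$$
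Thus $J_{k+1}\le\frac q2(J_k+23\lambda)$. Also $J_1\le s\lambda$ by (7). Induction gives
$$J_R\le q^{R-1}s\lambda+23\lambda.$$

Finally, set $G=G_R$ and $g=g_R$, and use (8) with $k=R$. We have
$$\frac{1-\varepsilon}{1+\varepsilon}s_R\ge(1-4\varepsilon)^Rs\ge\frac s2.$$
Therefore $\frac s2\,\mathbb E\,\mathrm{KL}(g'\|g)\le J'+q^Rs\lambda+46q\lambda$, which is (6). □

### A.5 Completion of the Proof of Theorem 4.2

Take $C=10^9$, $\Gamma=\max\{2,(16n\lambda)^{1/m}\}$ and $s=2\Gamma n$. Since $\Gamma\le16\lambda n^{1/m}$, condition (2) gives
$$q\le\frac{1}{2000\,\lambda\,n^{1/R}}.\tag{9}$$
Let $G$ and $g$ be given by Lemma A.5.

Put $\theta_0=\theta$. For $j=0,\dots,m$, draw $Z_j\sim P_{\theta_j}^{\otimes n}$ using fresh randomness, and set
$$\theta_{j+1}=\mathbb E[\theta_j\mid G,Z_j].$$
By convexity, every $\theta_j$ lies in $\Theta$. The sample $Z_j$ depends on the earlier variables only through $\theta_j$. Induction therefore gives
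$$\mathbb E[\theta\mid G,\theta_j]=\theta_j,\qquad\theta_{j+1}=\mathbb E[\theta\mid G,Z_j].\tag{10}$$

**The last sample is nearly uninformative.** Let $x_j=n\,\mathbb E\,\mathrm{KL}(P_{\theta_j}\|g)$. Then $x_0\le n\lambda$. By data processing, and comparison with the reference law $g^{\otimes n}$,
$$I(\omega;Z_j\mid G)\le I(\theta_j;Z_j\mid G)\le x_j.$$

For every distribution $P$,
$$\mathrm{KL}(P\|g)\le\mathrm{KL}(P^\circ\|g)+3\lambda/N.$$
Indeed, smoothing increases the entropy by at most $(1+\log(Nd))/N\le2\lambda/N$, and decreases $\langle P,\log(1/g)\rangle$ by at most $\lambda/N$.

By (10), we may apply (6) to $g'=P^\circ_{\theta_{j+1}}$, which is a function of $(G,Z_j)$. Together with (2) and (9), this gives
$$x_{j+1}\le\frac{x_j}\Gamma+2nq^R\lambda+46q\lambda+\frac{3n\lambda}N\le\frac{x_j}\Gamma+\frac1{32}.$$
Hence $x_m\le n\lambda\Gamma^{-m}+1/16\le1/8$.

By Pinsker's inequality, the law of $(G,\theta,Z_m)$ is within total variation $1/4$ of the law under which $\theta$ and $Z_m$ are conditionally independent given $G$. Each conditional law of $\theta$ given $G$ is a mixture of the laws in Lemma A.3(b), so it is hard.

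**Case (i).** Let $f^*$ minimize $L(\cdot,\theta_{m+1})$. It is a function of $(G,Z_m)$. Hardness and the total variation bound give
$$\Pr\big(\operatorname{Reg}(f^*,\theta)>K/4\big)\ge1/4.$$
So $\mathbb E\operatorname{Reg}(f^*,\theta)>K/16=(m+1)M_n$.

On the other hand, (10) gives
$$\mathbb E\operatorname{Reg}(f^*,\theta)=\sum_{j=0}^m\big(\mathbb E\Phi(\theta_j)-\mathbb E\Phi(\theta_{j+1})\big).$$
For any learner $\hat f$ based on $n$ observations,
$$\mathbb E L(\hat f(Z_j),\theta_j)=\mathbb E L(\hat f(Z_j),\theta_{j+1})\ge-\mathbb E\Phi(\theta_{j+1}).$$
The $j$-th summand is thus at most $\mathbb E\operatorname{Reg}(\hat f(Z_j),\theta_j)$. Since $\theta_j\in\Theta$ and the learner is arbitrary, it is at most $M_n$. The sum is at most $(m+1)M_n$, a contradiction.

**Case (ii).** The same total variation argument gives
$$\mathbb E\|\theta_{m+1}-\theta\|>K/8=2(m+1)E_n.$$
Consider an estimator $\hat L$ with worst-case expected error $e$. Its expected error from $L(\cdot,\theta_j)$ on the sample $Z_j$ is at most $e$. By conditional Jensen, so is its expected error from $L(\cdot,\theta_{j+1})$. Hence $\mathbb E\|\theta_j-\theta_{j+1}\|\le2E_n$. Summing over $j$ gives a contradiction.

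In both cases $\Theta$ is $R$-winning. □

## B Proof of the Lower Bounds

**Lemma B.1.** Let the feature be uniform on $D$ points, and let $N\le D/2$. Let $P$ assign each point $x$ a label $c(x)\in\{\pm1\}$. Suppose these labels are independent uniform signs on a fixed subset $W$, and are fixed elsewhere. Let $\nu$ agree with $P$ outside $W$ and give both labels equal probability on $W$. For every fixed batch $\pi$,
$$\Pr\big(P\notin C(\pi,\nu)\big)\le\delta/R.$$

*Proof.* Fix $B$. For $x\in W$ put $\beta(x)=1_B(x,1)-1_B(x,-1)$, and let $k$ be the number of nonzero values. If $k=0$, then $h_B(P,\nu)=0$. Otherwise,
$$P(B)-\nu(B)=\frac1{2D}\sum_{x\in W}c(x)\beta(x),\qquad\nu(B)\ge\frac k{2D}.$$
Hence $h_B(P,\nu)\le X^2/(2D)$, where $X=k^{-1/2}\sum_xc(x)\beta(x)$.

We have $\mathbb Ee^{tX}\le e^{t^2/2}$ for all $t$. Averaging over a centred Gaussian $t$ of variance $N/D$ gives
$$\mathbb Ee^{Nh_B}\le(1-N/D)^{-1/2}\le2.$$
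By Markov's inequality, the constraint for $B$ fails with probability at most $\delta\pi(B)/R$. Sum over $B$. □

### B.1 Proof of Theorem 4.3

**Construction.** Put
$$t=\frac1{32(R+1)},\qquad S=\big\lceil(128A(R+1))^2\big\rceil,\qquad b=\big\lfloor(n/(4S))^{1/R}\big\rfloor.$$
For a large enough constant $C$, the assumption on $n$ gives $b\ge R+6$.

The feature space consists of disjoint blocks $X_1,\dots,X_{R+1}$ of sizes $D_k=b^{R+2-k}$. Its total size $D$ satisfies $b^{R+1}\le D\le2b^{R+1}$, so $d=2D\le n^2$. The training feature is uniform on all $D$ points. The test feature is uniform within a uniformly chosen block. The model allows every conditional law of a label in $\{\pm1\}$, shared by training and test. It is compact and convex.

Put $H_k=D_k/b$. Choose maps $\operatorname{Enc}_k:\{\pm1\}^{H_k}\to\{\pm1\}^{D_k}$ whose values differ pairwise in at least $D_k/4$ coordinates. Greedy packing provides them. Indeed, by Hoeffding's inequality a Hamming ball of radius $D_k/4$ occupies a fraction at most $e^{-D_k/8}\le2^{-H_k}$ of the cube.

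For $a=(a_1,\dots,a_{R+1})$ with $a_k\in\{\pm1\}^{H_k}$, define the classifier
$$c_a|_{X_k}=a_{k-1}\odot\operatorname{Enc}_k(a_k).$$
Here $\odot$ is the coordinatewise product and $a_0$ is the all-ones vector of length $D_1$. The lengths agree because $H_{k-1}=D_k$. Note that $a_{R+1}$ is a single sign.

The predictors are the classifiers $c_a$ under zero-one loss, abstention with constant loss $t$, and their randomizations.

**An unrestricted learner has small regret.** Take two disjoint subsamples of size $n'=2Sb^R\le n/2$. The training mass $w_k=D_k/D$ of block $k$ satisfies $n'w_k\ge SH_k\ge S$.

On the first subsample, choose $\hat a_1,\hat a_2,\dots$ successively. Each $\hat a_k$ minimizes the number of mistakes in $X_k$, given $\hat a_{k-1}$.

Suppose some $c_{a^*}$ has test error at most $t$. Its error within each block is then at most $1/32$. If $a$ first differs from $a^*$ at index $k$, the error of $c_a$ within $X_k$ is at least $1/4-1/32=7/32$. In particular, $c_{a^*}$ is the best predictor.

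For such an $a$ and one training observation, let $\xi$ be the loss of $c_a$ minus that of $c_{a^*}$ if the feature lies in $X_k$, and zero otherwise. Given that the feature lies in $X_k$, the variable $\xi\in[-1,1]$ has mean at least $3/16$. Hoeffding's lemma gives
$$\mathbb Ee^{-3\xi/16}\le1-w_k+w_ke^{-9/512}\le e^{-w_k/60}.$$
A union bound over the first incorrect index and its value gives
$$\Pr(\hat a\ne a^*)\le\sum_k2^{H_k}e^{-SH_k/60}\le2(R+1)e^{-S/60}.$$

On the second subsample, estimate the test error of $c_{\hat a}$ by importance weighting. Given $\hat a$, the estimate is unbiased, with variance at most
$$\sum_k\frac1{(R+1)^2n'w_k}\le\frac1S.$$
Return $c_{\hat a}$ if the estimate is at most $t$, and abstain otherwise.

The resulting risk exceeds the smaller of $t$ and the error of $c_{\hat a}$ by at most the estimation error. If no classifier has error at most $t$, abstention is optimal. Otherwise an incorrect $\hat a$ costs at most a further $t$. Thus
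$$M_n\le2t(R+1)e^{-S/60}+S^{-1/2}\le2S^{-1/2}\le\frac t{2A}.\tag{11}$$

**Every $R$-round strategy fails.** Suppose $N\le D/2$. Draw $a$ uniformly, and let $\theta_a$ be the parameter whose labels are $c_a$. In round $k$, report the distribution with uniform features, labels $c_a$ on $X_1,\dots,X_k$, and fair labels on the later blocks.

The batch $\pi_k$ is determined by $a_1,\dots,a_{k-1}$. Fix these and $a_{R+1}$. The map from $(a_k,\dots,a_R)$ to the labels on $X_{k+1},\dots,X_{R+1}$ is a bijection, as one sees by solving from the last block backwards. These labels are therefore independent uniform signs.

The report $\nu_k$ also depends on $a_k$, through the labels on $X_k$. This does not affect the calculation in Lemma B.1. With $W=X_{k+1}\cup\dots\cup X_{R+1}$, the pointwise bound $h_B\le X^2/(2D)$ holds whatever the labels outside $W$ are, and $X$ involves only the labels on $W$. Hence $P_{\theta_a}\notin C(\pi_k,\nu_k)$ with probability at most $\delta/R$, and $\Pr(\theta_a\in U_R)\ge1-\delta$.

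Let $a'$ be $a$ with its last sign reversed. It is also uniform and produces the same reports. With probability at least $1-2\delta>0$, both $\theta_a$ and $\theta_{a'}$ belong to $U_R$.

Both parameters have optimal risk zero. Their labels differ on test mass at least $1/(4(R+1))=8t$. Every classifier therefore has average regret at least $4t$ on this pair, and abstention has regret $t$. So every randomized predictor has average regret at least $t$. By (11), $\operatorname{rad}(U_R)\ge t>AM_n$.

Finally, $b\ge R+1$ gives $(1+1/b)^{R+1}\le e$. Therefore
$$\frac D2\ge\frac1{2e}\Big(\frac n{4S}\Big)^{1+1/R}\ge\frac{n^{1+1/R}}{C(AR)^4}$$
for a large enough universal $C$. □

### B.2 Proof of Corollary 4.4

For sufficiency, take $R=m=\lceil\log n/\log\log n\rceil$ in Theorem 4.2. Then $n^{1/R+1/m}\le\log^2n$.

For necessity, fix $\kappa\ge0$, put $A=(\log n)^\kappa$, and suppose $N\le n(\log n)^\kappa$. If
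$$R\le\frac{\log n}{(5\kappa+6)\log\log n},$$
then $n^{1/R}\ge(\log n)^{5\kappa+6}$, and $(R+6)^R\le n^{1/6}$ for large $n$. Both conditions of Theorem 4.3 then hold for large $n$. □

### B.3 Proof of Proposition 4.5

Let the training and test distributions coincide, with features uniform on $D$ points. The model consists of all deterministic labellings $c$ with at least $D/4$ positive labels. A predictor names a point $x$, possibly at random. Its loss is $D$ on the observation $(x,-1)$ and zero elsewhere, so its risk is $1\{c(x)=-1\}$.

The optimal risk is zero. Naming any observed positive point gives $M_n\le(3/4)^n$.

Now report fair labels everywhere in every round. Then $U_R$ is a fixed set. By Lemma B.1 and Hoeffding's inequality, a uniformly random labelling belongs to it with probability at least $1-\delta-e^{-D/8}$. Every predictor has risk in $[0,1]$, with mean $1/2$ over a uniform labelling. Hence
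$$\operatorname{rad}(U_R)\ge\tfrac12-\delta-e^{-D/8}>\tfrac1{10}.\qquad\square$$
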